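# Finite-entanglement scaling of normalized tensor trains for critical chains with weak gradient interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** How accurately can unit-norm tensor trains of rank $r$ solve the ground-state problem of an interacting critical chain? We answer this question at the level of exponents for $\nu$ critical Majorana chains, of central charge $c=\nu/2$, with any sufficiently weak finite-range interaction that is an even polynomial in the lattice gradients of the fields. Neither solvability nor translation invariance is assumed. Put $\kappa=6/(c+\sqrt{24c})$. On chains with at least $r^\kappa$ sites, the optimal energy error per site is $r^{-2\kappa+o(1)}$, and every minimizer has entanglement entropy $(1+o(1))\log r/(1+\sqrt{24/c})$ at almost every cut. Both exponents are independent of the interaction, and both differ from the standard prediction of finite-entanglement scaling. We also find the sharp rank exponent above which minimizers converge to the ground state. The proofs rest on a convergent exponential representation of the gapless interacting ground state.

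## 1. Introduction

The ground state of a quantum chain with $d$ sites is a unit-norm tensor of order $d$. It is usually computed by minimizing the energy over tensor trains (TT), also called matrix product states. Peng, Zhu, Gao, Wang and Yuan [18] developed the geometry of unit-norm, or *normalized*, tensor trains (NTT). In their experiments on the critical Ising chain, the error falls quickly with the rank.

The accuracy of every such method is limited by the format itself. Let $\mathcal N_{\le r}$ be the set of unit tensors with all TT ranks at most $r$. For a Hamiltonian $H$, put $\hat H=H-\lambda_{\min}(H)$ and
$$\Delta(d,r)=\min_{\psi\in\mathcal N_{\le r}}\langle\psi,\hat H\psi\rangle .$$
We determine the exponent of $\Delta$, and the entanglement of the minimizers, for a class of interacting critical chains.

### 1.1. Critical chains with gradient interactions

Each site carries $\nu$ qubits. The Jordan–Wigner transformation gives Majorana operators $\gamma_{x,s}$ for $1\le x\le 2d$ and $1\le s\le\nu$, where positions $2k-1$ and $2k$ belong to site $k$. We suppress the species index $s$, so sums over positions include sums over species. Put $\nabla\gamma_x=\gamma_{x+1}-\gamma_{x-1}$, with $\gamma_0=\gamma_{2d+1}=0$. We consider
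$$H=H_0+V,\qquad H_0=-i\sum_{x<2d}\gamma_x\gamma_{x+1},\qquad V=\sum_{\mathbf y}v_{\mathbf y}\,\nabla\gamma_{y_1}\cdots\nabla\gamma_{y_{2l}}. \tag{1.1}$$
The tuples $\mathbf y$ have length and diameter at most $R$ and may mix species. The couplings are arbitrary, subject to $V=V^\dagger$ and $|v_{\mathbf y}|\le\epsilon$.

Thus $H$ is a finite-range spin Hamiltonian. For $\nu=1$, $H_0=-\sum\sigma^z_k\sigma^z_{k+1}-\sum\sigma^x_k$ is the benchmark of [18]. An example of an admissible quartic interaction is $\sum_xv_x(i\nabla\gamma_x\nabla\gamma_{x+1})(i\nabla\gamma_{x+4}\nabla\gamma_{x+5})$ with small real $v_x$.

The gradient form keeps the chain critical without any tuning. It is a real restriction: it excludes, for instance, the XXZ interaction.

### 1.2. Related work and motivation

Tagliacozzo et al. [21] observed that the rank acts on a critical chain like a length $\xi=r^\kappa$. Pollmann, Mukerjee, Turner and Moore [20] used the entanglement spectrum of conformal field theory [4, 5] to predict $\kappa=6/(c+\sqrt{12c})$, an energy error $\xi^{-2}$ per site, and an entropy $\frac c6\log\xi$. Their central claim is that $\kappa$ depends on $c$ alone.

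Pirvu et al. [19] fitted $\kappa\approx1.98$ for the Ising chain at ranks up to $64$. They also saw low-rank minimizers on rings become nearly orthogonal to the ground state. Recent computations report exponents below the prediction [16, 23], and the perturbation induced by a finite rank is studied in [11].

On the rigorous side, Verstraete and Cirac [22] showed that logarithmic Rényi entropies of order below one imply approximability at polynomial rank. Such entropy bounds are available for free fermions [6, 8, 12]. For weakly interacting Ising models, Giuliani and Mastropietro [9] identified the central charge in the free energy. We know of no earlier proof of a finite-entanglement exponent for an interacting chain.

There are three obstacles. First, the spectral gap closes as $d\to\infty$, so the usual ground-state expansions [3, 7, 14] do not apply. Second, the exponent is set by events of polynomially small probability in the entanglement spectrum, which an interaction of fixed strength could overwhelm. Third, a lower bound must cover every tensor in $\mathcal N_{\le r}$, including those orthogonal to the ground state.

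### 1.3. Contributions

Put
$$c=\frac\nu2,\qquad \alpha_*=\frac1{1+\sqrt{24/c}},\qquad \kappa=\frac{6\alpha_*}{c}=\frac6{c+\sqrt{24c}},$$
and let $S_j(\psi)$ be the entanglement entropy of the first $j$ sites.

**Theorem 1.1** (finite-entanglement scaling). *For every $\nu$ and $R$ there is $\epsilon>0$ such that the following hold as $r\to\infty$, uniformly over $d\ge r^\kappa$ and over the Hamiltonians (1.1).*

1. $\Delta(d,r)=d\,r^{-2\kappa+o(1)}$.
2. *If $\psi\in\mathcal N_{\le r}$ and $\langle\psi,\hat H\psi\rangle\le r^{o(1)}\Delta(d,r)$, then $S_j(\psi)=(\alpha_*+o(1))\log r$ at all but $o(d)$ cuts.*

**Theorem 1.2** (rank threshold for the eigenvector). *For the same Hamiltonians, the normalized ground state $\Psi$ is unique, and $S_j(\Psi)=(\frac c6+o(1))\log d$ at all but $o(d)$ cuts. Fix $\rho>0$, put $r=\lceil d^\rho\rceil$, and let $d\to\infty$.*

1. *For any energy minimizers $\psi\in\mathcal N_{\le r}$, the overlap $|\langle\Psi,\psi\rangle|$ tends to $0$ if $\rho<1/\kappa$, and to $1$ if $\rho>1/\kappa$.*
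2. *If $\rho>\frac c6+\sqrt{c/3}$, the normalized rank-$r$ TT-SVD of $\Psi$ has error tending to $0$.*

For $c=\frac12$ and $0.492<\rho<0.660$, the set $\mathcal N_{\le r}$ therefore contains accurate approximations of $\Psi$, while its exact energy minimizers are asymptotically orthogonal to $\Psi$.

Table 1 compares the exponents. The theorems give no rate for the $o(1)$ terms, so they do not conflict with fits at moderate rank.

*Table 1. Predicted and proved exponents for the chains (1.1).*

| Quantity | Prediction [20] | Theorem 1.1 |
|---|---|---|
| $\kappa$ | $6/(c+\sqrt{12c})$ | $6/(c+\sqrt{24c})$ |
| $S_j/\log r$ | $1/(1+\sqrt{12/c})$ | $1/(1+\sqrt{24/c})$ |
| $\kappa$ for $c=\frac12$ | $2.034$ | $1.514$ |
| $\kappa$ for $c=1$ | $1.344$ | $1.017$ |

The main tool is a representation $\Psi\propto e^{\mathbf W}\Omega$, where $\Omega$ is the free ground state and $\mathbf W$ is a polynomial in creation operators. This ansatz is due to Kirkwood and Thomas [14], and its treatment by fixed points and $\ell^1$ estimates is known for gapped systems [3, 7]. We make it converge without a gap, use it to compare $\hat H$ with a sum of squares, and show that $\mathbf W$ has low-rank structure across every cut.

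### 1.4. Organization

Section 2 collects notation and one-particle estimates. Section 3 constructs the ground state. Sections 4 and 5 give the upper and lower bounds. Section 6 deduces the theorems, and Section 7 concludes.

## 2. Preliminaries

Throughout, $\xi=e^L\to\infty$. Constants $C$ may depend on $\nu$, $R$ and parameters declared fixed. They never depend on $d$, $\xi$, the cut or the couplings.

### 2.1. Notation for tensor operations

At a cut $j$, the *Schmidt weights* $\lambda_1\ge\lambda_2\ge\cdots$ of $\psi$ are the squared singular values of its $j$-th unfolding, and the *Schmidt rank* is the rank of that unfolding. We write $\|\cdot\|_q$ for the Schatten quasi-norm of a matrix or an unfolding. Its $p$-th power is subadditive if $p\le\min(1,q)$.

We use two standard facts [17, 22]. A unit vector that is within $\delta$ of Schmidt rank $r$ at every cut is within $2\sqrt d\,\delta$ of its normalized rank-$r$ TT-SVD. Also,
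$$\sum_{i>r}\lambda_i\le r^{1-1/\alpha}\Big(\sum_i\lambda_i^\alpha\Big)^{1/\alpha},\qquad 0<\alpha<1. \tag{2.1}$$

### 2.2. Notation for fermions

Put $\gamma(f)=\sum f_x\gamma_x$. Then $[H_0,\gamma(f)]=\gamma(hf)$, where the only nonzero entries of $h$ are $h_{x,x+1}=-2i=-h_{x+1,x}$. The eigenvalues of $h$ are $4\cos\frac{\pi k}{2d+1}$ for $1\le k\le2d$. Hence $1/d\le|h|\le4$, and at most $Cdt$ eigenvalues lie in $[-t,t]$.

Let $\mathfrak h$ be the positive spectral subspace of $h$, with projector $P_+$. The operators $b^\dagger(u)=\gamma(u)/\sqrt2$ for $u\in\mathfrak h$ are canonical creation operators with vacuum $\Omega$. The matrix $\Gamma=i\operatorname{sgn}h$ is real, orthogonal and antisymmetric. Any invertible, Hermitian, purely imaginary $h'$ defines $\mathfrak h'$, $\Omega'$ and $\Gamma'$ in the same way.

At a cut $j$, let $Z$ project onto the positions $x\le2j$, and put
$$\operatorname{off}(B)=(2Z-1)[Z,B],\qquad X=X_j=\operatorname{off}(\Gamma).$$
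Since $2X=\Gamma-(2Z-1)\Gamma(2Z-1)$, the matrix $X^\top X$ commutes with both $\Gamma$ and $Z$. Each $\gamma(f)$ is a sum of two product operators across the cut, of norm at most $\sqrt2\|f\|$.

**Normal form.** By [2], there are left modes $\mathsf a_i$, right modes $\mathsf a_i'$, and a product vector $|0\rangle$ annihilated by them, such that
$$\Omega'=\prod_i\exp\big(\theta_i(\mathsf a_i^\dagger\mathsf a_i'^\dagger-\mathsf a_i'\mathsf a_i)\big)|0\rangle,\qquad0<\theta_i\le\pi/4. \tag{2.2}$$
The numbers $s_i=\sin2\theta_i$, each repeated four times, are the nonzero singular values of $\operatorname{off}(\Gamma')$. The Schmidt weights are the probabilities of independent bits with means $\sin^2\theta_i$.

This form also applies on any $\Gamma'$-invariant sum of a left and a right subspace, both of even dimension. If a vector $\zeta$ is annihilated by the modes of some pairs, then applying the factors of those pairs multiplies its Schmidt weights by the corresponding bit probabilities.

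### 2.3. One-particle estimates

**Lemma 2.1** (wave packets). *Fix $N$ and $0<p\le1$. Let $g$ be smooth and supported in $[-30,30]$, let $\frac1{20d}\le\mu\le4$, and put $B=g(h/\mu)$.*

1. $|B_{xy}|\le C_g\,\mu(1+\mu|x-y|)^{-N}$.
2. *Each off-diagonal block of $B$ equals $\sum_i\sigma_if_if_i'^\top$, where $\sigma_i\ge0$ and $(\sum\sigma_i^p)^{1/p}\le C_g$. The vectors have $\ell^1$ norm at most $\mu^{-1/2}$ and $\ell^\infty$ norm at most $\mu^{1/2}$.*

*Here $C_g$ is a constant times a bound on finitely many derivatives of $g$.*

*Proof.* A diagonal unitary turns $h$ into twice the adjacency matrix of a path. The method of images gives, up to a phase,
$$B_{xy}=\sum_{l\in(4d+2)\mathbb Z}\big(\hat g(x-y+l)-\hat g(x+y+l)\big),\qquad \hat g(n)=\int_{-\pi}^{\pi} g\Big(\frac{4\cos t}\mu\Big)e^{int}\frac{dt}{2\pi}. \tag{2.3}$$
Every argument of $\hat g$ has modulus at least $|x-y|$. Integration by parts proves part 1.

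For part 2, choose an integer $N'>2/p$. At level $k\ge0$, divide the positions $x$ of each parity and species on one side, within $2^k/\mu$ of the cut, into nested cells of length $2^{-k}/\mu$. The $N'$-th differences of $x\mapsto B_{xy}$ are multiples of entries of $h^{N'}B$. By part 1, this function can be approximated by a polynomial of degree below $N'$ on each cell, and by zero outside the cells, with error
$$C_g\,\mu\,2^{-kN'}(1+\mu|y-2j|)^{-2}.$$
The difference of two consecutive levels is therefore a sum of $O(4^k)$ rank-one terms of the required form, with $\sigma_i\le C_g2^{-kN'}$. Sum over $k$. ∎

Fix an even smooth function $0\le\varphi\le1$ that equals $1$ on $[-8,8]$ and is supported in $[-9,9]$. Put $E_\ell=1-\varphi(\ell h)$. Let $\mathbb 1_\ell$ project onto the positions with $|x-2j-\frac12|<\ell$, and let $d_j=\min(j,d-j)$. Finally, put
$$\mathfrak m(f)=\frac c{\pi^2}\int_0^\infty f\big(\operatorname{sech}\tfrac t2\big)\,dt .$$

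**Lemma 2.2** (entanglement by scales). *Let $1\le\ell\le20d$.*

1. *The matrices $\operatorname{off}(\Gamma E_\ell)$, $XE_\ell$ and $X\mathbb 1_{\min(\ell,d_j)}$ differ by $O(1)$ in Frobenius norm. For fixed $p\le1$, $\|\operatorname{off}(\Gamma E_\ell)\|_p^p\le C\log2\ell$.*
2. $\sum_j\|X_jE_\ell u\|^2\le C\ell\|u\|^2$ *for all $u$.*
3. *Let $\ell\le\ell'\le\min(d_j,\xi)$ and $\|B-X(\mathbb 1_{\ell'}-\mathbb 1_\ell)\|_F=O(1)$. If $f$ is bounded, piecewise continuous and zero near $0$, then the singular values of $B$ satisfy*
$$\tfrac14\sum_if(\sigma_i(B))=\mathfrak m(f)\log(\ell'/\ell)+o(L).$$

*Proof.* Split the sign function into smooth pieces at geometric scales $\mu$. Pieces below scale $1/d$ vanish on the spectrum of $h$. Summing Lemma 2.1 gives the Schatten bound and
$$|\Gamma_{xy}|\le\frac C{|x-y|},\qquad|(\Gamma E_\ell)_{xy}|\le\frac C{|x-y|(1+|x-y|/\ell)},\qquad|(\Gamma-\Gamma E_\ell)_{xy}|\le\frac C\ell .$$
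Together with $\sum_{0<u<2\ell,\,v\ge\ell}(u+v)^{-2}=O(1)$, these bounds compare the first and third matrices in part 1. For the second matrix, use
$$XE_\ell=\operatorname{off}(\Gamma E_\ell)+(2Z-1)\Gamma[Z,\varphi(\ell h)].$$

For a piece $B$ at scale $\mu$, Cauchy–Schwarz gives $\|[Z,B]u\|^2\le C\sum_y(1+\mu|y-2j|)^{-2}|u_y|^2$. The sum over $j$ is at most $C\|u\|^2/\mu$. The last display and the triangle inequality over scales prove part 2.

For part 3, the infinite-chain kernel is $2/(\pi(y-x))$ for odd $y-x$, and zero otherwise. By (2.3), $\Gamma_{xy}$ differs from it by $O(1/d_j)$ within distance $d_j$ of the cut. Hence, up to $O(1)$ in Frobenius norm, $B$ consists of $4\nu$ copies of the integral operator with kernel $1/(\pi(u+v))$ on $[\ell,\ell']$.

In the variable $\log u$, this operator is a truncated convolution with symbol $\operatorname{sech}\pi\omega$. The Kac–Murdock–Szegő theorem [13] says that the number of its eigenvalues above $s>0$, per unit length of the interval, tends to $\frac1{2\pi}|\{\omega:\operatorname{sech}\pi\omega>s\}|$. By Weyl's inequalities, a bounded Frobenius perturbation does not change this limit. ∎

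For $s=\operatorname{sech}\frac t2$, the bit in (2.2) has the law $\beta_s$ with mean $1/(1+e^t)$. Let $\beta_{s,\alpha}\propto\beta_s^\alpha$ be the tilted law, and let $\operatorname{Ent}$ and $\operatorname{KL}$ denote entropy and relative entropy. Since $\int_0^\infty\log(1+e^{-t})\,dt=\int_0^\infty\frac{t\,dt}{1+e^t}=\frac{\pi^2}{12}$,
$$\begin{gathered}\mathfrak m\big(\log\textstyle\sum\beta_s^\alpha\big)=\dfrac c{12}\Big(\dfrac1\alpha-\alpha\Big),\qquad\mathfrak m(\operatorname{Ent}\beta_{s,\alpha})=\dfrac c{6\alpha},\\ \mathfrak m\big(\operatorname{KL}(\beta_{s,\alpha}\|\beta_s)\big)=I(\alpha):=\frac c{12}\Big(\frac1\alpha-1\Big)^2 .\end{gathered} \tag{2.4}$$
Note that $I(\alpha_*)=2$.

## 3. Exponential representation of the ground state

We work in an auxiliary algebra whose generators remember where, and at which scale, a particle was created.

### 3.1. The wave-packet algebra

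Choose a smooth $\varphi_0$ supported in $[\frac45,\frac54]$ such that $\sum_\mu\varphi_0(t/\mu)=1$ on $(0,4]$, where $\mu$ runs over $4(\frac45)^k$ for $k\ge0$. Keep only the scales with $\varphi_0(h/\mu)\ne0$. For a label $a=(x,\mu,n)$ with $n\ge0$, put $\mu_a=\mu$ and
$$u_a=\mu\,g_n(h/\mu)e_x\in\mathfrak h,\qquad g_n(t)=t\varphi_0(t)(2-2t)^n .$$
Each fixed derivative of $g_n$ is $O(2^{-n/2})$. By construction,
$$hu_{(x,\mu,n)}=\mu\big(u_{(x,\mu,n)}-\tfrac12u_{(x,\mu,n+1)}\big),\qquad\nabla\gamma_y=b^\dagger(f_y)+b(f_y),\quad f_y=\tfrac{-i}{\sqrt2}\sum_\mu u_{(y,\mu,0)} .$$
The $f_y$ span $\mathfrak h$. Lemma 2.1 gives
$$\|u_a\|\le C\mu_a^{3/2},\qquad\sum_y|\langle f_y,u_a\rangle|+\sum_{a'}|\langle u_{a'},u_a\rangle|\le C\mu_a^2,\qquad\sum_{a:\,\mu_a=\mu}|\langle f_y,u_a\rangle|\le C\mu^2. \tag{3.1}$$
Moreover, $\langle u_{a'},u_a\rangle=0$ unless the two scales are within a factor $2$.

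Let $\eta_a$ be anticommuting generators, with monomials $\eta_T$ and odd derivatives $\partial_a$. Positive weights $\omega_a$ define the algebra norm $\|G\|_\omega=\sum_T|G_T|\prod_{a\in T}\omega_a$. We use three systems of weights:
$$w^\sharp_a=4C_0\mu_a^{1/10},\qquad w_a=C_0\mu_a^{1/4},\qquad w_a^\flat=\|u_a\|+2\mu_a^{11/10}.$$
The constant $C_0\ge1$ is fixed and large, so that $w^\flat\le w\le\frac12w^\sharp$. Write $\|\cdot\|_\sharp$ and $\|\cdot\|_\flat$ for the first and third norms, and let $\mathfrak A$ be the Banach algebra defined by $\|\cdot\|_\sharp$. The map $\pi:\eta_a\mapsto b^\dagger(u_a)$ extends to a contractive homomorphism, and $\pi(\mathfrak A)\Omega$ is the whole Hilbert space.

Let $M$ multiply $\eta_T$ by $M(T)=\sum_{a\in T}\mu_a$. Let $M'$ be the derivation $\eta_{(x,\mu,n)}\mapsto\mu\,\eta_{(x,\mu,n+1)}$, and put
$$\mathcal E=M-\tfrac12M',\qquad D_f=\sum_a\langle f,u_a\rangle\partial_a .$$
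On the vectors $\pi(G)\Omega$, these operators represent $H_0-\lambda_{\min}(H_0)$ and $b(f)$. Thus $\nabla\gamma_y$ is represented by $\zeta_y+D_y$, where $\zeta_y=\frac{-i}{\sqrt2}\sum_\mu\eta_{(y,\mu,0)}$ and $D_y=D_{f_y}$.

The operator $M'$ commutes with $M$, and $\|M'G\|\le\|MG\|$ for both the weights $w^\sharp$ and $w$. Hence $\|M\mathcal E^{-1}\|\le2$ on elements without constant term. By (3.1), $\zeta_y$ and $D_y$ are uniformly bounded on $\mathfrak A$, and
$$\sum_y\|D_yG\|_\sharp\le C\|MG\|_\sharp. \tag{3.2}$$

Let $G^{(z)}$ be the part of $G$ whose monomials contain a generator at position $z$. For even $F$ without constant term, put
$$\llbracket F\rrbracket=\max_z\|F^{(z)}\|_\sharp,\qquad W=\mathcal E^{-1}F .$$
Then $\|MW^{(z)}\|_\sharp\le2\llbracket F\rrbracket$. Every monomial of $W$ that contains $a$ contains another generator as well. So if $\omega\le w^\sharp\min(1,C\mu^t)$ with $0\le t\le1$, then $\|\partial_aW\|_\omega\le C\mu_a^{t-1}\llbracket F\rrbracket/w_a^\sharp$. In particular,
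$$\|\partial_aW\|_\sharp\le\mu_a^{-11/10}\llbracket F\rrbracket,\qquad\|\partial_aW\|_{2w}\le C\mu_a^{-19/20}\llbracket F\rrbracket,\qquad\|\partial_aW\|_\flat\le C\mu_a^{-1/10}\llbracket F\rrbracket. \tag{3.3}$$

### 3.2. The fixed point

Put $\Lambda_y=e^{-W}(\zeta_y+D_y)e^W=\zeta_y+D_y+(D_yW)$, where the last term acts by multiplication. Let $\mathcal T(F)$ be the nonconstant part of
$$-\sum_{\mathbf y}v_{\mathbf y}\,\Lambda_{y_1}\cdots\Lambda_{y_{2l}}1 .$$

**Proposition 3.1** (convergence). *For small $\epsilon$, the map $\mathcal T$ is a contraction of the ball $\llbracket F\rrbracket\le1$. Its fixed point satisfies $\llbracket F\rrbracket\le C\epsilon$, and $e^{\mathbf W}\Omega$ is an eigenvector of $H$, where $\mathbf W=\pi(W)$.*

*Proof.* Let $\llbracket F\rrbracket\le2$. By (3.1) and (3.3), the $\Lambda_y$ are uniformly bounded.

Fix $z$, and replace $\zeta_y$ and $W$ by $\zeta_y-\zeta_y^{(z)}$ and $W-W^{(z)}$. The resulting products contain no generator at $z$. The replacement changes $\Lambda_y$ by multiplication with $\zeta_y^{(z)}+D_yW^{(z)}$, and by (3.2) the norms of these elements have a bounded sum over $y$. Telescoping each product gives $\llbracket\mathcal T(F)\rrbracket\le C\epsilon$. Since $\mathcal T$ is polynomial, Cauchy's estimate makes it a contraction on the unit ball.

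At the fixed point, $\mathcal EW+\sum v_{\mathbf y}\Lambda_{y_1}\cdots\Lambda_{y_{2l}}1$ is a constant. Multiplying by $e^W$ and applying $\pi$ gives the eigenvalue equation. ∎

### 3.3. Comparison with a sum of squares

The operators $\tilde b(f)=e^{\mathbf W}b(f)e^{-\mathbf W}=b(f)-\pi(D_fW)$ annihilate this eigenvector. For an operator $B=\sum_if_if_i^*$ on $\mathfrak h$, put
$$\mathsf N(B)=\sum_i\tilde b(f_i)^\dagger\tilde b(f_i).$$
This expression depends only on $B$, and it is linear and monotone in $B$.

**Proposition 3.2** (sum of squares). *For small $\epsilon$,*
$$\tfrac12\mathsf N(h)\le\hat H\le\tfrac32\mathsf N(h).$$
*The ground state is $\Psi\propto e^{\mathbf W}\Omega$. It is unique, and the spectral gap is at least $1/(Cd)$.*

*Proof.* Let $\lambda$ be the eigenvalue from Proposition 3.1. We claim that, after conjugation by $e^{\mathbf W}$, both $H-\lambda$ and $\mathsf N(h)$ are represented on $\mathfrak A$ by operators $\mathcal E+\mathcal B$ with
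$$\|\mathcal BG\|_\sharp\le C\epsilon\|MG\|_\sharp. \tag{3.4}$$

For $H-\lambda$, we have $\mathcal BG=\sum v_{\mathbf y}(\Lambda_{y_1}\cdots\Lambda_{y_{2l}}G-(\Lambda_{y_1}\cdots\Lambda_{y_{2l}}1)G)$. By the Leibniz rule, some $D_y$ acts on $G$ in each surviving term. So (3.2) gives (3.4).

For the second operator,
$$e^{-\mathbf W}\mathsf N(h)e^{\mathbf W}=H_0-\lambda_{\min}(H_0)-\sum_ae^{-\mathbf W}\pi(\partial_aW)^\dagger e^{\mathbf W}\,b(hu_a).$$
Each conjugated factor $b(u_{a'})$ is represented by $D_{u_{a'}}+(D_{u_{a'}}W)$. Its norm is at most $C\mu_{a'}^{9/10}$, with $C$ independent of $C_0$, and hence at most $w^\sharp_{a'}$. Therefore
$$\|\mathcal BG\|_\sharp\le\sum_{a,a'}\|\partial_aW\|_\sharp\,|\langle hu_a,u_{a'}\rangle|\,\|\partial_{a'}G\|_\sharp\le C\epsilon\sum_{a'}\mu_{a'}^{19/10}\|\partial_{a'}G\|_\sharp,$$
which gives (3.4) again.

Now consider the Hermitian operators $H(t)=\mathsf N(h)+t(H-\lambda-\mathsf N(h))$ for $|t|\le2$. By (3.4) and a Neumann series, their representatives are surjective modulo constants. So the kernel of $H(t)$ is exactly the line through $e^{\mathbf W}\Omega$. Since $H(0)\ge0$, continuity of eigenvalues gives $H(\pm2)\ge0$. This proves the inequalities and uniqueness.

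Finally, $\|\mathcal E^{-1}\|\le Cd$. The same Neumann series shows that $H-\lambda-z$ is invertible for $0<|z|\le1/(Cd)$. ∎

### 3.4. Low-rank structure across a cut

Fix a cut, and call a generator *left* or *right* according to its position. Write $W=W_{\rm L}+W_{\rm R}+W_\times$, where $W_\times$ collects the monomials with generators on both sides, and split $F$ in the same way. In this subsection, $\|\cdot\|=\|\cdot\|_w$ and $p=\alpha_*$.

The *class* of a monomial is the pair formed by its parity and $\lfloor\log_2(1+M(T))\rfloor$. A *block* is an element whose monomials lie on one side and in one class. Define
$$|G|^p=\inf\Big\{\sum_i\|G_i\|^p\|G_i'\|^p:\ G=\sum_iG_iG_i',\ \ G_i\text{ left blocks},\ G_i'\text{ right blocks}\Big\}.$$

A product of two blocks on the same side, or a derivative of a block, is a sum of $O(1)$ blocks whose classes depend only on the original classes. Hence $|GG'|\le C|G||G'|$. If $G$ lies on one side, its part in class $k$ has norm at most $C2^{-2^k/4}\|G\|_{2w}$, because $|T|\ge M(T)/4$. Hence $|G|\le C\|G\|_{2w}$.

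The next lemma adapts the low-rank solution of Kronecker-sum equations [10]. Put $\hat M=\min(M,M^{9/8})$.

**Lemma 3.3** (separation of the resolvent). *There are blocks with $W_\times=\sum_iG_iG_i'$ and*
$$\sum_i\|\hat MG_i\|^p\|G_i'\|^p\le C|F_\times|^p.$$
*The same holds with the two sides exchanged.*

*Proof.* It suffices to treat one product of blocks without constant terms. We have
$$\mathcal E^{-1}(GG')=\int_0^\infty(e^{-s\mathcal E}G)(e^{-s\mathcal E}G')\,ds .$$
On each eigenspace of $M$, $\|e^{-z\mathcal E}\|\le e^{-M(\operatorname{Re}z-|z|/2)}$. This is at most $e^{-Mt/8}$ when $|z-t|\le t/4$.

Partition $(0,\infty)$ into intervals $[\frac78t,\frac98t]$, and expand the right factor in its Taylor series about $t$ on each interval. By Cauchy's estimate, the $k$-th term yields a product $G_iG_i'$ with
$$\|\hat MG_i\|\|G_i'\|\le C2^{-k}\|G\|\|G'\|\,\sup\big(t\hat Me^{-Mt/8}\big),$$
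where the supremum is over the class of $G$.

If $M\asymp2^l\ge1$ on that class, the supremum is at most $C2^lt\,e^{-2^lt/C}$. If $M<1$, it is at most $C\min(t,t^{-1/8})$. Both bounds are uniformly $p$-summable over the geometric sequence of values of $t$. ∎

**Proposition 3.4** (crossing terms). *For small $\epsilon$, every iterate $F=\mathcal T^k(0)$ satisfies $|F_\times|\le1$ at every cut.*

*Proof.* Assume $\llbracket F\rrbracket\le1$ and $|F_\times|\le1$. We show that $|\mathcal T(F)_\times|\le C\epsilon$.

For a left position $y$, write $D_y=D_y^{\rm L}+D_y^{\rm R}$ according to the side of the generator. Apply Lemma 2.1(2) to the matrix $\langle f_y,u_{(x,\mu,n)}\rangle$ for each $\mu$ and $n$, and move a factor $\mu^{1/20}$ into the coefficients. This gives
$$D_y^{\rm R}=\sum_i\tau_i\,\phi_i(y)\,\mathcal D_i,\qquad\sum_i\tau_i^p\le C,\qquad\|\phi_i\|_{\ell^1}\le1 .$$
Here $\mathcal D_i=\sum_x\phi_i'(x)\partial_{(x,\mu,n)}$ for a single pair $(\mu,n)$, with $\|\phi_i'\|_{\ell^1}\le\mu^{19/20}$ and $\|\phi_i'\|_{\ell^\infty}\le\mu^{39/20}$.

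Consequently $\|\mathcal D_i\|\le C$ and $\|\mathcal D_iG\|\le C\|\hat MG\|$. By (3.3), $\|\mathcal D_iW_{\rm R}\|_{2w}\le C$. With Lemma 3.3, these bounds give $|\mathcal D_iW|\le C$.

To sum over the left interaction terms, consider families $G_{\mathbf y}=\sum_iG_{i,\mathbf y}G_i'$ in which the right block, and the class of the left block, do not depend on $\mathbf y$. Define $|\cdot|_1$ and $|\cdot|_\infty$ as $|\cdot|$ was defined, but with $\sum_{\mathbf y}\|G_{i,\mathbf y}\|$ and $\sup_{\mathbf y}\|G_{i,\mathbf y}\|$ in place of $\|G_i\|$. Then $|GG'|_1\le C|G|_1|G'|_\infty$.

Let $y$ be a fixed entry of $\mathbf y$; each position occurs $O(1)$ times in this role. The operator
$$\Lambda_y^{\rm L}=\zeta_y+D_y^{\rm L}+(D_y^{\rm L}W_{\rm L})$$
is bounded for both $|\cdot|_1$ and $|\cdot|_\infty$, because $D_y^{\rm L}$ is bounded and the multiplier is uniformly bounded in $\|\cdot\|_{2w}$. The difference
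$$\Lambda_y-\Lambda_y^{\rm L}=D_y^{\rm R}+(D_y^{\rm R}W)+(D_y^{\rm L}W_\times)$$
is bounded from $|\cdot|_\infty$ to $|\cdot|_1$. For the first two terms this follows from the decomposition of $D_y^{\rm R}$. For the third it follows from Lemma 3.3 and the bound $\sum_y\|D_yG\|\le C\|\hat MG\|$, a consequence of (3.1).

Products of the $\Lambda_y^{\rm L}$, applied to $1$, have no crossing part. By telescoping, the left interaction terms contribute $O(\epsilon)$ to $|\mathcal T(F)_\times|$. So do the right terms. Only $O(1)$ terms straddle the cut, and each contributes $O(\epsilon)$ because every $\Lambda_y$ is bounded for $|\cdot|$. ∎

We now fix $\epsilon=\epsilon(\nu,R)$ so that the three propositions hold.

## 4. Construction of low-rank trial tensors

### 4.1. A trial state at length scale $\xi$

Let $\xi\le20d$ and $m=1/\xi$. Let $Y$ be the part of $h/2$ that couples positions $2k-1$ and $2k$, so that $\|Y\|=1$ and $[Z,Y]=0$. Put
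$$h'=h+m\,\varphi(h/m)\,Y\,\varphi(h/m).$$
This matrix preserves the spectral subspace $\mathcal S$ where $|h|\le9m$, and it equals $h$ on $\mathcal S^\perp$.

**Lemma 4.1** (infrared cutoff). *We have $|h'|\ge m/2$. For each fixed $q>0$, $\|\operatorname{off}(\Gamma'-\Gamma E_{\xi/2})\|_q\le C$ at every cut.*

*Proof.* Put $h_m=h+mY$ and write $\varphi=\varphi(h/m)$. The block of $h_m$ between odd and even positions is, up to a phase, $2+m$ minus twice a shift. So $|h_m|\ge m$, and therefore $\|(1-\varphi)h_m^{-1}\|\le\|hh_m^{-1}\|/(8m)\le1/(4m)$.

If a unit vector $u$ has $\|h'u\|\le m$, then $\|hu\|\le2m$ and $\|(1-\varphi)u\|\le\frac14$. The identity
$$h_m^{-1}h'=1-mh_m^{-1}(1-\varphi)Y-mh_m^{-1}\varphi Y(1-\varphi)$$
then gives $\|h'u\|\ge m/2$.

For the second claim we may assume $q\le1$. Put $B=(h/m)\varphi(h/3m)+\varphi Y\varphi$. By Lemma 2.1, $\|B\|$ and $\|[Z,B]\|_q$ are bounded. Moreover,
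$$\Gamma'-\Gamma E_{\xi/2}=i\,g(B)\,\varphi(h/2m),$$
where $g$ is any smooth periodic function that equals the sign on $\pm[\frac12,18]$. The exponential series and the Leibniz rule give $\|[Z,e^{itB}]\|_q^q\le C(1+|t|)$. Summing the Fourier series of $g$ finishes the proof. ∎

Let $W^>$ be $W$ with all generators of scale $\mu\le12m$ set to zero. The remaining $u_a$ lie in $\mathcal S^\perp$, so they belong to both $\mathfrak h$ and $\mathfrak h'$. Let $\Psi_\xi$ be the unit vector proportional to $e^{\pi(W^>)}\Omega'$. For $\xi=20d$ nothing is modified, and $\Psi_\xi=\Psi$.

**Proposition 4.2** (energy). $\langle\Psi_\xi,\hat H\Psi_\xi\rangle\le Cd\,\xi^{-2}$.

*Proof.* For $f\in\mathfrak h$, with component $f_{\mathcal S}$ in $\mathcal S$,
$$\tilde b(f)\Psi_\xi=b(f_{\mathcal S})\Psi_\xi-\pi\big(D_f(W-W^>)\big)\Psi_\xi .$$
By Proposition 3.2, it suffices to sum the squared norms over $f=|h|^{1/2}P_+e_y$. The first terms contribute at most the trace of $|h|$ on $\mathcal S$, which is $O(dm^2)$.

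For the second terms, Lemma 2.1 gives $\sum_{a:\mu_a=\mu}|\langle f,u_a\rangle|\le C\mu^{3/2}$. If $\mu_a\le12m$, then (3.3) bounds $\|\pi(\partial_a(W-W^>))\|$ by $C\mu_a^{-1/10}$. Otherwise a generator of scale at most $12m$ remains in each monomial, and the bound is $Cm^{7/5}\mu_a^{-11/10}$. Summing over scales gives $\|\pi(D_f(W-W^>))\|\le Cm^{7/5}$. ∎

### 4.2. Rényi entropies

**Proposition 4.3** (Schmidt weights). *Fix $\alpha\in[\alpha_*,1)$. Uniformly over all cuts, the Schmidt weights of $\Psi_\xi$ satisfy*
$$\sum_i\lambda_i^\alpha\le\xi^{\frac c{12}(1/\alpha-\alpha)+o(1)} .$$

*Proof.* By continuity, we may replace $F$ by an iterate from Proposition 3.4. Put $p=\alpha_*$, and fix $s_0\in(0,1)$.

*Splitting the creation operators.* Rotate the modes $\mathsf a_i^\dagger,\mathsf a_i'^\dagger$ by the unitary in (2.2). Together with the unpaired modes, they form a basis of $\mathfrak h'$ that diagonalizes the compression $Q$ of $1-Z$ to $\mathfrak h'$. The paired modes have eigenvalues $\sin^2\theta_i$ and $\cos^2\theta_i$. Let $\mathfrak h_{\rm L}$ and $\mathfrak h_{\rm R}$ be spanned by the left and right basis modes that are unpaired or have $s_i\le s_0$.

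Write $u_a=u_a^0+\delta u_a$, where $u_a^0$ is the projection onto $\mathfrak h_{\rm L}$ or $\mathfrak h_{\rm R}$, according to the side of $a$. On the orthogonal complement of $\mathfrak h_{\rm L}$, $Q$ is bounded below in terms of $s_0$. So for left $a$ we have $\delta u_a=B(1-Z)u_a$, with one bounded matrix $B$. The right side is symmetric.

Apply Lemma 2.1(2), and split off the factors $\tau_i=C\sigma_i^{1/2}\mu^{1/8}$. We obtain $\delta u_a=\sum_i\tau_i\phi_i(a)\mathsf v_i$, where $\mathsf v_i\in\mathfrak h'$, $\|\mathsf v_i\|\le1$, and
$$\sum_i\tau_i^p\le C,\qquad\sum_i|\phi_i(a)|\le\mu_a^{11/8},\qquad\sum_{a:\,\mu_a=\mu}\sum_i|\phi_i(a)|\le C\mu^{3/8}.$$

*Factoring the exponential.* Introduce new anticommuting variables $\vartheta_i$. Give a polynomial in them, with operator coefficients, the norm that is the sum of the norms of its coefficients. Define homomorphisms by
$$\pi^0(\eta_a)=b^\dagger(u_a^0),\qquad\hat\pi(\eta_a)=b^\dagger(u_a^0)+\sum_i\phi_i(a)\vartheta_i,$$
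and let both vanish on generators of scale at most $12m$.

By the last bound in (3.3), $(\hat\pi-\pi^0)W_{\rm L}$ and $(\hat\pi-\pi^0)W_{\rm R}$ have norm $O(1)$. Also $\|\hat\pi G\|\le\|G\|_w$, and $\|\hat\pi G\|\le C\|\hat MG\|_w$ if $G$ has no constant term. Lemma 3.3 therefore shows that
$$\hat\pi W-\pi^0W_{\rm L}-\pi^0W_{\rm R}$$
is a sum of products with uniformly $p$-summable norms. In each product, one factor is a polynomial in $\vartheta$ and $b^\dagger(\mathfrak h_{\rm L})$, and the other is a polynomial in $\vartheta$ and $b^\dagger(\mathfrak h_{\rm R})$. The exponential series preserves this property.

Now substitute $\vartheta_i=\tau_ib^\dagger(\mathsf v_i)$, and use $\prod_i(1+C\tau_i^p)\le C$. With $\Phi=e^{\pi^0W_{\rm L}}e^{\pi^0W_{\rm R}}\Omega'$, we get
$$e^{\pi(W^>)}\Omega'=\sum_lt_l\,O_lA_lA_l'\Phi,\qquad\sum_l|t_l|^p\le C .$$
Here $O_l$ is a product operator across the cut, and $A_l,A_l'$ are polynomials of definite parity in $b^\dagger(\mathfrak h_{\rm L})$ and $b^\dagger(\mathfrak h_{\rm R})$. All three have norm at most $1$. Since the exponent above has bounded norm, we also have $\|\Phi\|\le C\|e^{\pi(W^>)}\Omega'\|$.

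*Counting the pairs.* Let $U$ be the product of the factors in (2.2) with $s_i\le s_0$. The vector $U^\dagger A_lA_l'\Phi$ has norm at most $\|\Phi\|$, and it is entangled only through the pairs with $s_i>s_0$.

The unitary $U$ is a sum of product operators, and the $p$-th powers of their norms add up to at most
$$\prod_{s_i\le s_0}(1+Cs_i^p)\le\exp(Cs_0^{p/2}L).$$
Here we used $\sum s_i^{p/2}\le CL$, from Lemmas 2.2(1) and 4.1, so this constant does not depend on $s_0$. The triangle inequality for $\|\cdot\|_{2\alpha}^p$ yields
$$\log\sum_i\lambda_i^\alpha\le\sum_{s_i>s_0}\log\sum\beta_{s_i}^\alpha+Cs_0^{p/2}L+O_{s_0}(1).$$
By Lemmas 2.2 and 4.1 and (2.4), the sum on the right is at most $\frac c{12}(\frac1\alpha-\alpha)L+o(L)$. Let $s_0\to0$. ∎

Combining this proposition with (2.1), for fixed $\eta>0$ we obtain
$$r\ge\xi^{\frac c{6\alpha}+\eta}\quad\Longrightarrow\quad\sum_{i>r}\lambda_i\le\xi^{-I(\alpha)-\eta(1/\alpha-1)+o(1)}. \tag{4.1}$$

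### 4.3. Truncation

A short imaginary-time evolution removes the high-energy part of the truncation error. The locality argument below goes back to Araki [1]; see also [15].

**Lemma 4.4** (filtered TT-SVD). *Let $d\le\xi^2$, and let $\Phi$ be a unit vector with $\langle\Phi,\hat H\Phi\rangle=O(1)$. Suppose that $\Phi$ is within $\delta$ of Schmidt rank $r$ at every cut, where $d\delta^2\to0$. Then some unit tensor $\psi$ of TT rank at most $r\xi^{o(1)}$ satisfies*
$$\langle\psi,\hat H\psi\rangle\le C\langle\Phi,\hat H\Phi\rangle+CLd\delta^2+\xi^{-3}.$$

*Proof.* Let $\Phi_r$ be the normalized TT-SVD of $\Phi$, and put $t=1/L$. Then $\|e^{-t\hat H}\Phi_r\|\to1$, and
$$\|\hat H^{1/2}e^{-t\hat H}\Phi_r\|\le\|\hat H^{1/2}\Phi\|+2\sqrt{Ld}\,\delta .$$

At a cut, write $H=H^0+H^1$, where $H^1$ contains the $O(1)$ crossing terms. Then $e^{-tH}=G(t)e^{-tH^0}$, and $e^{-tH^0}$ preserves Schmidt rank. The factor $G$ solves $G'(s)=-G(s)e^{-sH^0}H^1e^{sH^0}$.

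The $k$-fold commutator of $H^0$ with $H^1$ has norm at most $C^{k+1}k!$ and acts on $O(k)$ sites. Truncate the commutator series at $k=\lceil L/\sqrt{\log L}\rceil$. This approximates $G(t)$ by a sum of $\xi^{o(1)}$ product operators, with an error smaller than every power of $1/\xi$. Also $\|G(t)^{-1}\|=O(1)$.

So the normalized vector $e^{-t\hat H}\Phi_r$ is superpolynomially close to Schmidt rank $r\xi^{o(1)}$ at every cut. A second TT-SVD gives $\psi$, since $\|\hat H\|=O(d)$. ∎

## 5. A lower bound for arbitrary tensor trains

Near a typical cut, a state of small energy density must reproduce certain very rare entanglement fluctuations of the ground state. Excitations at short distances are the most expensive. We can therefore impose a rare event one range of scales at a time, and keep the error below the probability of the event.

**Proposition 5.1** (low energy forces high rank). *Fix $\alpha\in(0,\alpha_*]$. Let $d\ge\xi$, and let $\psi\in\mathcal N_{\le r}$ satisfy $\langle\psi,\hat H\psi\rangle\le d\,\xi^{-I(\alpha)+o(1)}$. Then $r\ge\xi^{c/(6\alpha)-o(1)}$. Moreover, at all but $o(d)$ cuts:*

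*(a) $\psi$ is within $o(1)$ of Schmidt rank $r\,\xi^{c/6-c/(6\alpha)+o(1)}$;*

*(b) for each fixed $\eta>0$, $\psi$ has overlap $o(1)$ with every unit vector of Schmidt rank at most $\xi^{c/6-\eta}$.*

*Proof.* Write $I=I(\alpha)\ge2$. Fix $K\ge1$ and $s_0\in(0,1)$. Put $L_0=L/(K+3)$ and $\ell_k=e^{(k+1)L_0}$ for $0\le k\le K$. We consider only cuts with $d_j\ge\ell_K$, which excludes $o(d)$ cuts.

*Step 1: bands with few excitations.* For $1\le k\le K$, put $B_k=E_{\ell_k}-E_{2\ell_{k-1}}$. These functions of $h$ have disjoint supports. Let $P_k$ be the spectral projector of $B_kX^\top XB_k$ for the eigenvalues above $s_0^2$. The $P_k$ are real, mutually orthogonal, and commute with $\Gamma$, so they also act on $\mathfrak h$.

By Lemma 2.2(2), and because $|h|\ge1/\ell_k$ on the support of $B_k$, the sum of $P_k$ over all cuts is at most $C\ell_k^2|h|$. Proposition 3.2 and Markov's inequality now give, at all but $o(d)$ cuts,
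$$\delta_k:=\langle\psi,\mathsf N(P_k)\psi\rangle\le\ell_k^2\,\xi^{-I+o(1)}\le e^{-I(K-k+2)L_0+o(L)}\quad\text{for all }k. \tag{5.1}$$
Fix such a cut, and put $P=\sum_kP_k$.

*Step 2: removing the interaction from the bands.* We have $\|P_ku_a\|\le s_0^{-1}\|XB_ku_a\|$. Since $B_ku_a$ is an eigenvector of $\Gamma$, the norm $\|XB_ku_a\|$ is at most twice the norm of the part of $B_ku_a$ on either side of the cut. Lemma 2.1 therefore gives
$$\|Pu_{(x,\mu,n)}\|\le C\mu^{3/2}2^{-n/2}(1+\mu|x-2j|)^{-2},$$
and this vanishes unless $\mu\le Ce^{-L_0}$.

Let $\pi_z$ send $\eta_a$ to $b^\dagger((1-P)u_a+zPu_a)$. For $|z|\le e^{2L_0/5}/C$, this operator has norm at most $w_a^\flat$. So (3.3) gives
$$\|\pi_zW-\pi_0W\|\le C|z|\sum_a\|Pu_a\|\,\mu_a^{-1/10}\le C .$$
By Cauchy's estimate,
$$G:=e^{\pi_1W-\pi_0W}=1+\sum_{i\ge1}G_i,\qquad\|G_i\|\le(Ce^{-2L_0/5})^i, \tag{5.2}$$
where $G_i$ has degree $i$ in the creation operators of $P\mathfrak h$.

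For $f\in P\mathfrak h$ we have $\tilde b(f)=Gb(f)G^{-1}$. Hence $G^{-1}\psi=\psi+o(1)$, and the part of $G^{-1}\psi$ with a free particle in $P_k\mathfrak h$ has squared norm at most $2\delta_k$.

*Step 3: aligning the bands with the cut.* Define $P_k'$ as $P_k$ was defined, with $B_k$ replaced by $B_k'=\mathbb 1_{\ell_k}-\mathbb 1_{2\ell_{k-1}}$. The $P_k'$ are mutually orthogonal and commute with $Z$. By Lemma 2.2, the matrices defining $P_k$ and $P_k'$ differ by $O(1)$ in Frobenius norm, and both projectors have rank $O(L)$.

A Lipschitz function of these two matrices again differs by $O(1)$. Their limiting eigenvalue distribution has no atom at $s_0^2$. Approximating the step function therefore gives $\|P_k-P_k'\|_F^2=o(L)$.

Discard $o(L)$ dimensions, keeping the commutation properties, so that $P_k$ and $P_k'$ have equal rank and both sides of $P_k'$ have even rank. The conclusions of Step 2 remain valid if $G$ is defined with these smaller projectors.

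There is now a rotation $O$ such that
$$OP_kO^\top=P_k'\ \text{ for all }k,\qquad\operatorname{rank}(O-1)=O(L),\qquad\|O-1\|_F^2=o(L).$$
To obtain it, take an orthogonal polar factor of $\sum P_k'P_k+(1-\sum P_k')(1-P)$, block by block, on the span of all the ranges. If its determinant is negative, reverse one basis vector.

The unitary $U$ with $U\gamma(f)U^\dagger=\gamma(Of)$ is a product of $O(L)$ factors $\cos t_i+\sin t_i\,\gamma(f_i)\gamma(f_i')$, where $\sum t_i^2=o(L)$. For fixed $\eta\in(0,1)$, Hölder's inequality gives $\sum|t_i|^\eta=o(L)$.

Expand this product, and keep the terms whose product of sines has modulus at least $\tau$. They form a sum of at most $\tau^{-\eta}\prod(1+4|t_i|^\eta)$ product operators. The error is at most $\tau^{1-\eta}\prod(1+|t_i|^\eta)$. Hence $U$ and $U^\dagger$ can be approximated, to any fixed power of $1/\xi$, by sums of $\xi^{o(1)}$ product operators.

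The matrix $O\Gamma O^\top$ preserves the range of $P_k'$, where it has a normal form with parameters $s_i$. Its off-diagonal part on that range is within $o(\sqrt L)$ of $XP_k'$ in Frobenius norm. Mirsky's inequality for singular values and Lemma 2.2(3) give
$$\sum_{i\in\text{band }k}f(s_i)=L_0\,\mathfrak m(f1_{s>s_0})+o(L) \tag{5.3}$$
for every continuous $f$ with $f(0)=0$. Only $o(L)$ of the $s_i$ are below $s_0/2$.

Let $Q_k$ project onto this pure state of band $k$, and put $\psi'=UG^{-1}\psi$. Then $\|(1-Q_k)\psi'\|^2\le2\delta_k$.

*Step 4: imposing a rare event.* In band $k$, consider the left occupation bits of the pairs with $s_i\ge s_0/2$. Let $\beta$ be their product law, and let $\beta_\alpha$ be its tilt. Let $\Pi_k$ project onto the strings for which $\log\beta$ and $\log\beta_\alpha$ are both within $L^{2/3}$ of their means under $\beta_\alpha$.

Both variances are $O(L)$, so these strings have $\beta_\alpha$-probability $1-o(1)$. By (2.4) and (5.3), their $\beta$-probability is
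$$q_k=e^{-\operatorname{KL}(\beta_\alpha\|\beta)+o(L)}\ge e^{-IL_0-o(L)} .$$

Put $\Pi=\prod\Pi_k$ and $q=\prod q_k$, and decompose
$$\psi'=Q_1\cdots Q_K\psi'+\sum_kQ_1\cdots Q_{k-1}(1-Q_k)\psi' .$$
Operators of different bands commute, and $Q_k\Pi_kQ_k=q_kQ_k$. After $\Pi$ is applied, the $k$-th error term therefore has squared norm at most
$$2\delta_k\,q_1\cdots q_{k-1}=\frac{2\delta_k\,q}{q_k\cdots q_K}\le q\,e^{-IL_0+o(L)},$$
by (5.1). Thus $\Pi\psi'=\Pi Q_1\cdots Q_K\psi'+o(\sqrt q)$.

Let $\Pi^+$ be defined as $\Pi$ was, with tolerance $2L^{2/3}$. The same argument gives $\|\Pi^+\psi'\|\le\sqrt q\,e^{o(L)}$.

We now restore the interaction. We have $U\psi=\psi'+\sum_iUG_iU^\dagger\psi'$, and $UG_iU^\dagger$ flips at most $i$ of the bits. Each flip changes $\log\beta$ and $\log\beta_\alpha$ by $O(1)$. For $i\le2IK$, it follows that
$$\|\Pi UG_iU^\dagger\psi'\|\le\|G_i\|\,\|\Pi^+\psi'\|=o(\sqrt q).$$
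By (5.2), the terms with $i>2IK$ have total norm $o(\sqrt q)$. Hence
$$\Pi U\psi=\Pi Q_1\cdots Q_K\psi'+o(\sqrt q). \tag{5.4}$$

*Step 5: counting Schmidt weights.* By the normal form, $Q_1\cdots Q_K\psi'$ has the Schmidt weights of a tensor product $\Omega_{\rm b}\otimes\zeta$. Here $\Omega_{\rm b}$ is the state of all the bands, and $\|\zeta\|\to1$; we may normalize $\zeta$. Put
$$\varrho_\alpha=\frac K{K+3}\,\mathfrak m\big(1_{s>s_0}\operatorname{Ent}\beta_{s,\alpha}\big).$$
By (5.3), the unit vector $\Theta=\Pi\Omega_{\rm b}/\sqrt q$ has largest Schmidt weight $\lambda\le\xi^{-\varrho_\alpha+o(1)}$.

The projector $\Pi$ acts on the left of the cut. By Step 3 and (5.4), $\Theta\otimes\zeta$ is therefore within $o(1)$ of Schmidt rank $r'=r\xi^{o(1)}$. Its $r'$ largest weights sum to $1-o(1)$. Since $\lambda_i(\zeta)\le1/i$, for every integer $D\ge0$ we get
$$1-o(1)\le\sum_{i\le D}\lambda_i(\zeta)+\frac{r'\lambda}{D+1}.$$
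The choice $D=0$ gives $r\ge\xi^{\varrho_\alpha-o(1)}$. The choice $D=\lceil Lr'\lambda\rceil$ shows that $\zeta$ is within $o(1)$ of Schmidt rank $r\xi^{-\varrho_\alpha+o(1)}$.

By Chebyshev's inequality, $\Omega_{\rm b}$ is within $o(1)$ of a vector whose nonzero Schmidt weights all equal $\xi^{-\varrho_1+o(1)}$. Since $U\psi=Q_1\cdots Q_K\psi'+o(1)$, statements (a) and (b) hold for $U\psi$, with $\varrho_\alpha$ and $\varrho_1$ in place of $\frac c{6\alpha}$ and $\frac c6$. Step 3 transfers them to $\psi$.

Finally, let $K\to\infty$ and $s_0\to0$ sufficiently slowly. By (2.4), $\varrho_\alpha\to\frac c{6\alpha}$ and $\varrho_1\to\frac c6$. ∎

## 6. Application to the eigenvalue problem

*Proof of Theorem 1.1.* For the upper bound, fix $\eta>0$ and define $\xi$ by $r=\xi^{1/\kappa+2\eta}$, so that $d\ge\xi$. Suppose first that $d\le\xi^2$. By (4.1) with $\alpha=\alpha_*$, the vector $\Psi_\xi$ is within $o(1/\xi)$ of Schmidt rank $\lceil\xi^{1/\kappa+\eta}\rceil$ at every cut. Proposition 4.2 and Lemma 4.4 give
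$$\Delta(d,r)\le CLd\,\xi^{-2}.$$

If $d>\xi^2$, divide the chain into blocks of lengths between $\xi^2/3$ and $\xi^2$. After $O(1)$ terms are deleted at each junction, every block carries a Hamiltonian of the form (1.1). The product of the block trial tensors satisfies the same bound, because the junctions cost $O(d\xi^{-2})$ in total. Letting $\eta\to0$ gives $\Delta\le d\,r^{-2\kappa+o(1)}$.

For the lower bound, take $\xi=r^\kappa$. Suppose that $\Delta\le d\,\xi^{-2-\eta}$ along a sequence, with $\eta>0$ fixed. Choose $\alpha<\alpha_*$ with $I(\alpha)=2+\eta$. Proposition 5.1 gives $r\ge r^{\alpha_*/\alpha-o(1)}$, a contradiction. This proves part 1.

For part 2, apply Proposition 5.1 with $\xi=r^\kappa$ and $\alpha=\alpha_*$. By (a), the largest $r^{\alpha_*+o(1)}$ Schmidt weights have total mass $1-o(1)$. There are at most $r$ weights in all, so $S_j\le(\alpha_*+o(1))\log r$. By (b), for each fixed $\eta>0$ the weights above $r^{-\alpha_*+\eta}$ have total mass $o(1)$. This gives the matching lower bound. ∎

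*Proof of Theorem 1.2.* Uniqueness is part of Proposition 3.2. Recall that $\Psi=\Psi_{20d}$. The entropy is at most the Rényi entropy of any order $\alpha<1$, so Proposition 4.3 with $\alpha\to1$ gives $S_j(\Psi)\le(\frac c6+o(1))\log d$. Proposition 5.1(b), applied to $\Psi$ with $\xi=d$, gives the lower bound at all but $o(d)$ cuts.

Let $\rho<1/\kappa$. By the proof of Theorem 1.1, at almost every cut a minimizer is within $o(1)$ of Schmidt rank $d^{\rho\alpha_*+o(1)}$, and $\rho\alpha_*<c/6$. Statement (b) for $\Psi$ then shows that the overlap tends to $0$.

Let $\rho>1/\kappa$. Apply (4.1) with $\alpha=\alpha_*$, and then Lemma 4.4, to $\Psi$. This gives $\Delta(d,r)=o(1/d)$. The gap is at least $1/(Cd)$, so the overlap tends to $1$.

For part 2, take $\alpha=1/(1+\sqrt{12/c})$. Then $I(\alpha)=1$ and $\frac c{6\alpha}=\frac c6+\sqrt{c/3}$. By (4.1), the discarded weight is $o(1/d)$ at every cut, so the TT-SVD error tends to $0$. ∎

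## 7. Conclusion

For critical Majorana chains with weak gradient interactions, the central charge alone determines both the exponent of the optimal NTT energy error and the leading entanglement of the minimizers. The resulting law has $\sqrt{24c}$ where the prediction of [20] has $\sqrt{12c}$.

The proof also locates the discrepancy. The derivation in [20] charges an energy of order $1/\xi$ per unit of discarded weight, and so tolerates a weight $\xi^{-1}$ at each cut. Proposition 5.1 shows that a state of energy density $\xi^{-2}$ must retain fluctuations down to probability $\xi^{-2+o(1)}$.

Several questions remain open. We have not estimated the $o(1)$ terms, nor the correlation length defined by the transfer matrix of a minimizer. We conjecture that Theorem 1.1 holds for all conformally critical chains. The gradient assumption is what makes the sums over scales in Section 3 converge, and removing it appears to require a renormalization of the fields.

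## References

1. H. Araki, *Gibbs states of a one dimensional quantum lattice*, Comm. Math. Phys. 14 (1969).
2. A. Botero and B. Reznik, *BCS-like modewise entanglement in fermion Gaussian states*, Phys. Lett. A 331 (2004).
3. S. Bravyi, D. DiVincenzo and D. Loss, *Polynomial-time algorithm for simulation of weakly interacting quantum spin systems*, Comm. Math. Phys. 284 (2008).
4. P. Calabrese and J. Cardy, *Entanglement entropy and quantum field theory*, J. Stat. Mech. (2004), P06002.
5. P. Calabrese and A. Lefevre, *Entanglement spectrum in one-dimensional systems*, Phys. Rev. A 78 (2008), 032329.
6. J. I. Cirac and R. Trivedi, *Efficient representations by PEPS: critical free-fermion and chiral topological states*, arXiv:2611.17936.
7. N. Datta and T. Kennedy, *Expansions for one quasiparticle states in spin 1/2 systems*, J. Stat. Phys. 108 (2002).
8. A. Franco-Rubio and J. I. Cirac, *Gaussian matrix product states cannot efficiently describe critical systems*, arXiv:2204.02478.
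9. A. Giuliani and V. Mastropietro, *Universal finite size corrections and the central charge in non-solvable Ising models*, Comm. Math. Phys. 324 (2013).
10. L. Grasedyck, *Existence and computation of low Kronecker-rank approximations for large linear systems of tensor product structure*, Computing 72 (2004).
11. L. Hodgkiss, L. Lootens, A. Ueda, B. Vanhecke and F. Verstraete, *On the origin of finite entanglement scaling*, arXiv:2607.15124.
12. B.-Q. Jin and V. E. Korepin, *Quantum spin chain, Toeplitz determinants and the Fisher–Hartwig conjecture*, J. Stat. Phys. 116 (2004).
13. M. Kac, W. L. Murdock and G. Szegő, *On the eigen-values of certain Hermitian forms*, J. Rational Mech. Anal. 2 (1953).
14. J. R. Kirkwood and L. E. Thomas, *Expansions and phase transitions for the ground state of quantum Ising lattice systems*, Comm. Math. Phys. 88 (1983).
15. T. Kuwahara, Á. M. Alhambra and A. Anshu, *Improved thermal area law and quasilinear time algorithm for quantum Gibbs states*, Phys. Rev. X 11 (2021), 011047.
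16. T. Okuda, *Critical behavior of the bosonized Schwinger model with uniform matrix product states*, arXiv:2611.16092.
17. I. V. Oseledets, *Tensor-train decomposition*, SIAM J. Sci. Comput. 33 (2011).
18. R. Peng, C. Zhu, B. Gao, X. Wang and Y.-x. Yuan, *Normalized tensor train decomposition*, arXiv:2511.04369.
19. B. Pirvu, G. Vidal, F. Verstraete and L. Tagliacozzo, *Matrix product states for critical spin chains: finite size scaling versus finite entanglement scaling*, arXiv:1204.3934.
20. F. Pollmann, S. Mukerjee, A. M. Turner and J. E. Moore, *Theory of finite-entanglement scaling at one-dimensional quantum critical points*, Phys. Rev. Lett. 102 (2009), 255701.
21. L. Tagliacozzo, T. R. de Oliveira, S. Iblisdir and J. I. Latorre, *Scaling of entanglement support for matrix product states*, Phys. Rev. B 78 (2008), 024410.
22. F. Verstraete and J. I. Cirac, *Matrix product states represent ground states faithfully*, Phys. Rev. B 73 (2006), 094423.
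23. Q. Yang and P. Corboz, *Transfer-matrix calculus for infinite matrix product states*, arXiv:2611.18427.
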